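# Process Noise Lowers the Sample Complexity of Adaptive Coarse-Grained Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an unmeasured disturbance at the input of a linear system can make the system easier to identify. We consider $\mathcal H_\infty$ identification of a length-$r$ finite impulse response from experiments that start at rest, a setting in which existing bounds charge process noise as extra measurement noise. We show that process noise helps, but only if the inputs are chosen adaptively. With unit-energy inputs and a fixed accuracy, order $r\log r$ experiments are necessary if either process noise or adaptivity is absent. When both are present, order $r^{2/3}\log r$ experiments are necessary and sufficient, and two rounds of design are enough. More generally, we determine the minimax error of fixed and adaptive designs under $\ell_p$ input constraints, $2\le p\le\infty$. The bounds match up to absolute constants when the ratio of process noise to measurement noise is bounded, and up to the logarithm of that ratio otherwise.

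## 1 Introduction

Robust control synthesis needs a nominal model and a bound on its $\mathcal H_\infty$ error. Tu, Boczar, Packard and Recht [1] showed how to obtain both from short experiments, each started with the plant at rest. They fit a finite impulse response (FIR) by least squares, and proved that the resulting error is optimal for inputs chosen in advance when only the output is noisy. They also observed that their upper bound survives a disturbance at the plant input if the noise variance is suitably increased, and they left the corresponding lower bound open.

However, a disturbance at the input also excites the plant, and it is not subject to the actuator's constraints. Can it therefore reduce the number of experiments needed, even for the worst plant?

There is a classical reason to expect that it cannot. The steady-state response to unmeasured Gaussian noise depends only on the magnitude of the transfer function, while the $\mathcal H_\infty$ error also depends on its phase. But an experiment started at rest is not in steady state. We show that the transient of the output covariance reveals the relative phase of nearby frequencies. It is then enough to spend the input energy on a sparse set of *anchor* frequencies. Anchors must be placed where the gain of the plant is locally largest, so they have to be chosen from data.

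An informal count explains the resulting exponent. Measuring the plant at $k$ anchors takes about $k$ unit-energy experiments. Carrying the phase across the $r/k$ frequency bins between anchors takes about $(r/k)^2$ experiments. The two costs balance at $k=r^{2/3}$. We turn this count into an estimator, prove that no adaptive procedure improves on it, and prove that fixed designs cannot share the gain.

### 1.1 Sample complexity bounds with process noise

Let $\mathscr H_r(M)$ be the set of filters $G(\omega)=\sum_{t=0}^{r-1}g_te^{-\mathrm i\omega t}$ with real coefficients and $\|G\|_\infty\le M$. Set $T=2r$ and fix $p\in[2,\infty]$. As in [1], an experiment applies an input $u\in\mathbb R^T$ with $\|u\|_p\le1$ and returns

$$
Y=\big(g*(u+\zeta)\big)_{t=0}^{T-1}+\xi,\qquad \zeta\sim\mathcal N(0,\tau^2I_T),\quad \xi\sim\mathcal N(0,\sigma^2I_T). \tag{1.1}
$$

All signals vanish at negative times. The noise vectors are unobserved and independent, and the levels $\sigma>0$ and $\tau\ge0$ are known.

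A procedure performs $m$ experiments and returns an estimate $\widehat G$. An *adaptive* procedure may choose each input using the earlier outputs. A *fixed design* chooses all inputs in advance. Both may be randomized.

Define

$$
d:=r^{2/p},\qquad \Lambda:=\tau^2d,\qquad L:=\log(e+\tau M/\sigma).
$$

Within a factor of two, $\Lambda$ is the ratio of the expected disturbance energy to the largest admissible input energy. We assume throughout that $\Lambda\le r$, which holds whenever $\tau\le1$. For an effective sample size $n>0$, put

$$
x_1:=\max\{1,\Lambda^{1/2}n^{-1/4}\},\qquad x_2:=\max\{1,\Lambda^{1/3}\},
$$

and define the rates

$$
\Psi_{\rm fix}(n):=(\sigma+\tau M)\sqrt{\frac dn},\qquad
\Psi_{\rm ad}(n):=\sigma\sqrt{\frac d{x_1n}}+\tau M\sqrt{\frac d{x_2n}}. \tag{1.2}
$$

The symbols $C$, $c$ and $r_0$ denote positive absolute constants, whose values may change between occurrences.

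**Theorem 1.1 (Main result, upper bounds).** *Fix $r\ge2$, $m\ge8$ and $\delta\in(0,1/2]$, and set $n=m/\log(r/\delta)$. There is an adaptive procedure with at most two rounds such that, for every $G\in\mathscr H_r(M)$, with probability at least $1-\delta$,*

$$
\|\widehat G-G\|_\infty\le C\,\Psi_{\rm ad}(n).
$$

*There is also a fixed design with the same guarantee for $\Psi_{\rm fix}(n)$. Neither procedure uses $M$.*

The fixed-design rate is that of [1], here without the requirement $m\ge4r$ for $p>2$. The adaptive rate improves on it only when $\Lambda>1$, that is, when the disturbance carries more energy than the input.

**Theorem 1.2 (Main result, lower bounds).** *Suppose that $r\ge r_0$ and $L\le r^{1/8}$. Fix $m\ge1$ and set $n=m/\log r$. For every adaptive procedure there is a $G\in\mathscr H_r(M)$ such that, with probability greater than $1/4$,*

$$
\|\widehat G-G\|_\infty\ge c\min\Big\{M,\frac{\Psi_{\rm ad}(n)}L\Big\}.
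$$

*For every fixed design, the same holds with $\Psi_{\rm fix}$ in place of $\Psi_{\rm ad}$.*

The estimate $\widehat G=0$ has error at most $M$. The two theorems therefore determine both minimax rates within a factor $O(L)$, which is an absolute constant when $\tau M=O(\sigma)$. The fixed-design statement supplies, up to this factor, the lower bound left open in [1].

**Corollary 1.3.** *Let $p=2$, $\sigma=M=1$, $r\ge r_0$ and $\varepsilon\le c$. The number of experiments needed to guarantee error $\varepsilon$ with probability $3/4$ has the following order.*

| | Fixed design | Adaptive design |
|---|---|---|
| $\tau=0$ | $r\varepsilon^{-2}\log r$ | $r\varepsilon^{-2}\log r$ |
| $\tau=1$ | $r\varepsilon^{-2}\log r$ | $\min\{r\varepsilon^{-2},\ r^{2/3}\varepsilon^{-8/3}\}\log r$ |

Indeed, in the last entry $\Psi_{\rm ad}(n)=\min\{\sqrt{r/n},\,r^{1/4}n^{-3/8}\}+r^{1/3}n^{-1/2}$. The gain is present at all accuracies $\varepsilon\gg r^{-1/2}$.

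Finally, we show that starting at rest is essential.

**Proposition 1.4.** *Modify (1.1) so that the white noise $\zeta$ also acts at all negative times. If $r\ge r_0$ and $\tau M\le\sigma$, then every adaptive procedure has error at least $c\min\{M,\sigma\sqrt{d/m}\}$ with probability greater than $1/4$, for some $G\in\mathscr H_r(M)$.*

## 2 Related Work

### 2.1 $\mathcal H_\infty$ identification and gain estimation

The closest work is [1], from which we take the query model. Its lower bound concerns fixed designs with $\tau=0$. Tu, Boczar and Recht [2] prove an adaptive lower bound of order $\sigma\sqrt{r/m}$ for estimating $\|G\|_\infty$, also with $\tau=0$. In that setting, adaptivity can save at most a logarithmic factor. Both papers use narrow-band filters as hard instances. We use sums of such filters with unknown phases, and our main task is to bound what the output covariance reveals about those phases.

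### 2.2 System identification with process noise

Least-squares analyses of impulse response estimation count process noise as regression error [3, 4]. He, Rojas and Hjalmarsson [5] improve such bounds by weighting with the noise covariance.

It is also known that process noise alone can identify a state-space model, either from measured states [6] or, up to similarity, from outputs [7, 8]. Xin, Chiu and Sundaram [8] use transients from many trajectories, as we do. Their guarantee requires at least as many trajectories as the length of the regression window. Wagenmaker and Jamieson [9] establish gains from adaptive inputs when the state is measured. To our knowledge, a polynomial reduction of minimax $\mathcal H_\infty$ sample complexity by unmeasured noise has not been shown before.

### 2.3 Blind estimation and phase retrieval

That nonstationary second-order statistics carry phase information is a basic idea of blind channel identification; see Tong, Xu and Kailath [10]. Semi-blind methods combine this information with known training inputs, and have been studied through identifiability conditions and Cramér–Rao bounds [11]. Our estimator is semi-blind in this sense, and its guarantee is uniform over filters of growing length. The algebra behind it is the displacement structure of Kailath, Kung and Morf [12].

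Our hard instances exploit an obstruction familiar from phase retrieval: well-separated components of a signal can be given independent phases almost undetectably [13].

## 3 Identification of Finite Impulse Responses with Process Noise

We index vectors from zero. Let $S$ be the $T\times T$ lower shift matrix and let $A=\sum_tg_tS^t$. The output (1.1) has law $\mathcal N(Au,\Sigma)$, where

$$
\Sigma=\sigma^2I+\tau^2AA^{\mathsf T}.
$$

Set $N=4r$. For $j\in\mathbb Z_N$, write $\omega_j=2\pi j/N$ and $G_j=G(\omega_j)$. Let $|j|$ be the cyclic distance from $j$ to $0$, and let $\langle j\rangle=1+|j|$. Note that $\sum_j\langle j\rangle^{-2}\le3$.

It suffices to estimate $G$ on this grid. Bernstein's inequality for derivatives gives $\|G\|_\infty\le\max_j|G_j|+(\pi r/N)\|G\|_\infty$, so every length-$r$ filter satisfies $\|G\|_\infty\le5\max_j|G_j|$. Given estimates $\check G_j$, let $\widehat G$ be a real length-$r$ filter minimizing $\max_j|\widehat G_j-\check G_j|$. This is a convex program, and

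$$
\|\widehat G-G\|_\infty\le10\max_j|\check G_j-G_j|. \tag{3.1}
$$

Section 3.1 estimates the products $G_j\overline{G_l}$ using zero input, and Section 3.2 designs inputs that measure $G$ on a prescribed set of frequencies. Section 3.3 combines the two. Sections 3.4 and 3.5 prove the main theorems, and Section 3.6 proves Proposition 1.4.

### 3.1 A concentration result for the transient covariance

Let $\chi_t=\min\{1,(2r-t)/r\}$ for $0\le t\le2r$. Define $w_j,b_j\in\mathbb C^T$ by

$$
(w_j)_t=\chi_te^{\mathrm i\omega_jt},\qquad (b_j)_t=r^{-1}\mathbf 1_{\{t\ge r\}}e^{\mathrm i\omega_jt}.
$$

With $g$ padded by zeros, these vectors satisfy

$$
w_j^*g=G_j,\qquad S^{\mathsf T}w_j=e^{\mathrm i\omega_j}(w_j-b_j). \tag{3.2}
$$

We measure the noise level near $\omega_j$ by

$$
s_j^2:=\sigma^2+\tau^2\sum_{l\in\mathbb Z_N}\frac{|G_l|^2}{\langle j-l\rangle^2}\ \le\ \sigma^2+3\tau^2M^2.
$$

**Lemma 3.1.** *We have $w_j^*\Sigma w_j\le4rs_j^2$ and $b_j^*\Sigma b_j\le4s_j^2/r$.*

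*Proof.* The vector $A^{\mathsf T}w_j$ is a section of the cross-correlation of $g$ and $w_j$, which occupies fewer than $N$ consecutive times. Writing $\hat w_j$ for the Fourier transform of $w_j$, Parseval's identity gives

$$
\|A^{\mathsf T}w_j\|_2^2\le\frac1N\sum_l|G_l|^2|\hat w_j(\omega_l)|^2 .
$$

Extended by zero, $\chi$ has sum at most $2r$ and total variation $2$. Since $|1-e^{\mathrm i\omega_l}|\ge|l|/r$, summation by parts gives $|\hat w_j(\omega_l)|\le4r/\langle j-l\rangle$. Together with $\|w_j\|_2^2\le2r$, this proves the first claim. The second follows in the same way from $|\hat b_j(\omega_l)|\le4/\langle j-l\rangle$ and $\|b_j\|_2^2=1/r$. ∎

Suppose that $\tau>0$. Since $A$ commutes with $S$ and $I-SS^{\mathsf T}=e_0e_0^{\mathsf T}$,

$$
AA^{\mathsf T}-SAA^{\mathsf T}S^{\mathsf T}=gg^{\mathsf T}. \tag{3.3}
$$

This identity is where we use the fact that the plant starts at rest. Run $\lfloor m/4\rfloor$ experiments with $u=0$, and let $\widehat\Sigma$ be the average of $YY^{\mathsf T}$. With $W=\tau^{-2}(\widehat\Sigma-\sigma^2I)$, define

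$$
K_{jl}:=w_j^*(W-SWS^{\mathsf T})w_l,\qquad
\hat s_j^2:=\sigma^2+\tau^2\sum_l\frac{\max\{K_{ll},0\}}{\langle j-l\rangle^2}.
$$

**Lemma 3.2.** *If $n=m/\log(r/\delta)$ exceeds a sufficiently large absolute constant, then with probability at least $1-\delta/2$, for all $j,l$,*

$$
|K_{jl}-G_j\overline{G_l}|\le C\frac{\langle j-l\rangle s_js_l}{\tau^2\sqrt n},\qquad \frac{s_j}2\le\hat s_j\le2s_j .
$$

*Proof.* Put $\Delta=\widehat\Sigma-\Sigma$ and $z=e^{\mathrm i(\omega_l-\omega_j)}$. By (3.2) and (3.3),

$$
\tau^2(K_{jl}-G_j\overline{G_l})=(1-z)\,w_j^*\Delta w_l+z\,\big(w_j^*\Delta b_l+b_j^*\Delta w_l-b_j^*\Delta b_l\big).
$$

A product of centered Gaussians is sub-exponential, with norm at most a constant times the product of their standard deviations. Apply Bernstein's concentration inequality [14, Section 2.8] to real and imaginary parts and take a union bound. With probability at least $1-\delta/2$,

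$$
|v^*\Delta v'|\le C\sqrt{(v^*\Sigma v)(v'^*\Sigma v')/n}
$$

for all $v,v'$ among the $2N$ vectors $w_j,b_j$. Lemma 3.1 and the bound $r|1-z|\le2|j-l|$ give the first claim.

For the second claim, observe that $\sum_l\langle j-l\rangle^{-2}\langle l-j'\rangle^{-2}\le C\langle j-j'\rangle^{-2}$, because in each term one bracket is at least $\langle j-j'\rangle/2$. Hence

$$
|\hat s_j^2-s_j^2|\le\frac C{\sqrt n}\sum_l\frac{s_l^2}{\langle j-l\rangle^2}\le\frac{Cs_j^2}{\sqrt n}\le\frac{s_j^2}2. \qquad∎
$$

### 3.2 Experiment design

We need an input of bounded amplitude that places a fair share of its energy on each frequency of an arbitrary set. The next lemma is a special case of Nazarov's solution of the coefficient problem [15], which builds on an argument of Bang. We give the short proof.

**Lemma 3.3.** *Let $\psi_1,\dots,\psi_k$ be orthonormal functions of modulus one on a finite probability space. There is a function $v$ with $|v|\le1$ and $|\mathbb E\,v\overline{\psi_j}|\ge(8k)^{-1/2}$ for all $j$.*

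*Proof.* On $\mathbb C=\mathbb R^2$, the function $\Phi(z)=\sqrt{1+|z|^2}$ has gradient $z/\Phi(z)$ and Hessian at least $\Phi(z)^{-3}I$. Choose signs $\epsilon_j$ so that $f=k^{-1/2}\sum_j\epsilon_j\psi_j$ maximizes $\mathbb E\,\Phi(f)$, and set $v=f/\Phi(f)$.

Fix $j$ and let $f_y=f-2y\epsilon_jk^{-1/2}\psi_j$ for $y\in[0,1]$. Then $\mathbb E|f_y|^2\le1$, so Jensen's inequality gives $\mathbb E\,\Phi(f_y)^{-3}\ge2^{-3/2}$. By maximality and Taylor's theorem,

$$
0\ge\mathbb E\,\Phi(f_1)-\mathbb E\,\Phi(f_0)\ge-2k^{-1/2}|\mathbb E\,v\overline{\psi_j}|+2^{-3/2}\cdot\frac2k. \qquad∎
$$

**Lemma 3.4.** *Let $\mathcal A\subseteq\mathbb Z_N$ have at most $N/x$ elements, and let $m'\ge8$. Using at most $m'$ experiments, with inputs determined by $\mathcal A$, one can form estimates $\widetilde G_j$, $j\in\mathcal A$, whose errors are centered complex-valued Gaussians with*

$$
\mathbb E|\widetilde G_j-G_j|^2\le C\frac{s_j^2d}{xm'} .
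$$

*Proof.* Treat the four residue classes modulo $4$ separately. The $r$ exponentials $e^{\mathrm i\omega_lt}$ in one class form an orthonormal basis for the uniform measure on $\{r,\dots,2r-1\}$. Lemma 3.3 gives a $v$ on this set with $|v_t|\le1$ and $|b_j^*v|^2\ge x/(8N)$ for every $j\in\mathcal A$ in the class.

Extend $v$ to $0\le t<2r$ by its expansion $v_t=\sum_l(b_l^*v)e^{\mathrm i\omega_lt}$ in this basis. The factor $e^{\mathrm i\omega_lr}$ is constant on the class, so $|v_t|=|v_{t+r}|\le1$ for $t<r$. For $t\ge r$ the response to each exponential is in steady state. Therefore $b_j^*Av=G_j\,b_j^*v$.

Apply each of the admissible inputs $T^{-1/p}\operatorname{Re}v$ and $T^{-1/p}\operatorname{Im}v$ exactly $\lfloor m'/8\rfloor$ times, and let $Y'$ and $Y''$ be the average outputs. Set

$$
\widetilde G_j=T^{1/p}\,\frac{b_j^*(Y'+\mathrm iY'')}{b_j^*v}.
$$

This estimate is unbiased and Gaussian. By Lemma 3.1, its variance is at most $T^{2/p}\cdot(8N/x)\cdot8s_j^2/(r\lfloor m'/8\rfloor)$. Finally, $T^{2/p}\le2d$. ∎

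### 3.3 A two-round estimator

We define the estimator under the conditions

$$
\Lambda>1,\qquad n\ge C_0\Lambda^{2/3}, \tag{3.4}
$$

where $C_0$ is a sufficiently large absolute constant. They imply $1\le x_1\le x_2=\Lambda^{1/3}\le r^{1/3}$.

**First round.** Compute $K_{jl}$ and $\hat s_j$ as in Section 3.1. For $i=1,2$, partition $\mathbb Z_N$ into arcs containing between $x_i$ and $3x_i$ points. Call these arcs *fine* for $i=1$ and *coarse* for $i=2$. The *anchor* of an arc is an index $l$ in it that maximizes $K_{ll}$. Let $\mathcal A_i$ be the set of anchors of partition $i$. Also set $\mathcal A_0=\mathbb Z_N$ and $x_0=1$.

**Second round.** For $i=0,1,2$, apply Lemma 3.4 to $\mathcal A_i$ with $m'=\lfloor m/4\rfloor$. Call the resulting estimates $\widetilde G_l^{(i)}$.

**Reconstruction.** For an absolute constant $C_1$, define

$$
E_{jl}=C_1\frac{\langle j-l\rangle\hat s_j\hat s_l}{\tau^2\sqrt n},\qquad
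F_l^{(i)}=C_1\hat s_l\sqrt{\frac d{x_in}},\qquad
U_j=\sqrt{\max\{K_{jj}+E_{jj},0\}} .
$$

For each $j$, consider the following discs in the complex plane:

- (a) the disc with center $0$ and radius $U_j$;
- (b) the disc with center $\widetilde G_j^{(0)}$ and radius $F_j^{(0)}$;
- (c) for each $i\in\{1,2\}$ and $l\in\mathcal A_i$, the disc with center $K_{jl}\big/\overline{\widetilde G_l^{(i)}}$ and radius $(E_{jl}+U_jF_l^{(i)})\big/|\widetilde G_l^{(i)}|$.

The denominators are almost surely nonzero. Let $\check G_j$ be the center of the smallest disc, and form $\widehat G$ as in (3.1).

### 3.4 Proof of the upper bounds

We now prove Theorem 1.1. For the fixed design, apply Lemma 3.4 with $\mathcal A=\mathbb Z_N$ and $m'=m$. A Gaussian union bound and (3.1) give error $C\Psi_{\rm fix}(n)$.

For the adaptive bound, first suppose that (3.4) fails. If $\Lambda\le1$ and $n\ge\Lambda^2$, then $\Psi_{\rm ad}=\Psi_{\rm fix}$ and we use the fixed design. In the remaining cases the second term of $\Psi_{\rm ad}$ is at least $cM$, and we return zero.

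Now assume (3.4). Use Lemma 3.2, and then Lemma 3.4 conditionally on the first round. For a suitable $C_1$, with probability at least $1-\delta$, we have $s_j/2\le\hat s_j\le2s_j$ and

$$
|K_{jl}-G_j\overline{G_l}|\le E_{jl},\qquad|\widetilde G_l^{(i)}-G_l|\le F_l^{(i)} \tag{3.5}
$$

for all indices. We work on this event. The constants $C$ below do not depend on $C_0$.

By (3.5), $|G_j|^2\le U_j^2\le|G_j|^2+2E_{jj}$ and

$$
\Big|K_{jl}-G_j\overline{\widetilde G_l^{(i)}}\Big|\le E_{jl}+U_jF_l^{(i)}.
$$

Thus every disc contains $G_j$. It remains to exhibit, for each $j$, one disc of radius at most $C\Psi_{\rm ad}(n)$.

For coarse arcs $J,J'$, let $\operatorname{dist}(J,J')$ be their distance in the cycle of arcs. Define

$$
h_J=\max_{l\in J}|G_l|,\qquad H_J=\max_{J'}2^{-\operatorname{dist}(J,J')}h_{J'},\qquad \beta=\sigma/\tau+M\Lambda^{-1/6}.
$$

The triangle inequality gives $H_{J'}\le2^{\operatorname{dist}(J,J')}H_J$.

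Consider the sum defining $s_l^2$ for $l\in J$. On $J$ and its two neighbors, $|G|$ is at most $2H_J$ at every grid point. All other indices are farther than $x_2$ from $l$, so their weights sum to at most $2/x_2=2\Lambda^{-1/3}$. Hence

$$
s_l\le C\tau(\beta+H_J)\qquad\text{for all }l\in J. \tag{3.6}
$$

Fix $j$, and let $J$ be its coarse arc.

**Case 1: $H_J\ge\beta$.** Let $J'$ attain the maximum defining $H_J$. Write $D=\operatorname{dist}(J,J')$ and $h=h_{J'}$. Then $H_{J'}\le2^DH_J=h$. By (3.6), $s_j\le C\tau2^{-D}h$, and $s_{l'}\le C\tau h$ for every $l'\in J'$.

Let $l$ be the anchor of $J'$. Since it maximizes $K_{ll}$ on $J'$,

$$
|G_l|^2\ge h^2-\frac{Ch^2}{\sqrt n}.
$$

Moreover, $F_l^{(2)}\le Ch\Lambda^{1/3}/\sqrt n$. For large $C_0$, it follows that $|\widetilde G_l^{(2)}|\ge h/2$. We also have $U_j\le Ch$ and

$$
E_{jl}\le C(D+1)2^{-D}\frac{x_2h^2}{\sqrt n}\le\frac{C\Lambda^{1/3}h^2}{\sqrt n}.
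$$

Disc (c) for this anchor therefore has radius at most $Ch\Lambda^{1/3}/\sqrt n$. Since $h\le M$, this is at most a constant times the second term of $\Psi_{\rm ad}(n)$.

**Case 2: $H_J<\beta$.** Put $\eta=\sqrt{\Lambda/(x_1n)}$. A disc of radius $C\beta\eta$ is enough, because

$$
\beta\eta\le\sigma\sqrt{\frac d{x_1n}}+\frac{M\Lambda^{1/3}}{\sqrt n}=\Psi_{\rm ad}(n).
$$

If $x_1=1$, disc (b) has such a radius by (3.6).

If $x_1>1$, then $x_1/\sqrt n=\eta^2$. The fine arc containing $j$ meets only coarse arcs within distance three of $J$. By (3.6), $s_{l'}\le C\tau\beta$ for every $l'$ in this fine arc. For its anchor $l$, we obtain

$$
E_{jj},\,E_{jl},\,E_{ll}\le C\beta^2\eta^2,\qquad F_l^{(1)}\le C\beta\eta .
$$

Since $K_{jj}\le K_{ll}$, we have $U_j^2\le|G_l|^2+E_{ll}+E_{jj}$, and therefore

$$
U_j\le|\widetilde G_l^{(1)}|+C\beta\eta .
$$

If $|\widetilde G_l^{(1)}|\le\beta\eta$, disc (a) has radius at most $C\beta\eta$. Otherwise disc (c) for the anchor $l$ does.

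In both cases $|\check G_j-G_j|\le C\Psi_{\rm ad}(n)$, and (3.1) completes the proof. ∎

### 3.5 Proof of the lower bounds

Our hard instances consist of $k$ narrow peaks and their mirror images, with one unknown bit in the phase of each peak. We begin with a Fano-type inequality that applies to adaptive inputs.

Let $G_\theta$, $\theta\in\{\pm1\}^k$, be a family of filters, and let $\theta^j$ denote $\theta$ with its $j$-th sign reversed. Let $\mathrm{KL}_{\theta,j}(u)$ be the Kullback–Leibler divergence of the law of one output under $G_\theta$ from its law under $G_{\theta^j}$, for the input $u$. For a procedure with inputs $u_1,\dots,u_m$, define

$$
\mathcal I:=\frac1{2^k}\sum_\theta\mathbb E_\theta\Big[\frac1{mk}\sum_{i=1}^m\sum_{j=1}^k\mathrm{KL}_{\theta,j}(u_i)\Big].
$$

**Lemma 3.5.** *If an estimator $\hat\theta$ equals $\theta$ with probability at least $3/4$ under every $G_\theta$, then $m\mathcal I\ge\frac34\log k-\log2$.*

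*Proof.* Let $\mathbb P_\theta$ be the law of all the data, including any internal randomness. Data processing for the event $\{\hat\theta=\theta^j\}$ gives

$$
\mathrm{KL}(\mathbb P_{\theta^j}\|\mathbb P_\theta)\ge\frac34\log\frac1{\mathbb P_\theta(\hat\theta=\theta^j)}-\log2 .
$$

These $k$ events are disjoint. By Jensen's inequality, the average of the right side over $j$ is at least $\frac34\log k-\log2$. Now average over $\theta$. Since $\theta\mapsto\theta^j$ is an involution, the average of the left side equals that of $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})$. By the chain rule, this is $m\mathcal I$. ∎

We use two standard facts. First, the formula for Gaussian divergence shows that, if $\Sigma$ and $\Sigma'$ have spectra in $[1/2,2]$,

$$
\mathrm{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(\mu',\Sigma')\big)\le\|\mu-\mu'\|_2^2+C\|\Sigma-\Sigma'\|_F^2. \tag{3.7}
$$

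Second, if real numbers $y_j$ are separated by at least $\Delta>0$ modulo one, then the inequality of Montgomery and Vaughan [16] states that, for all complex $v_j$,

$$
\Big|\sum_{j\ne l}\frac{v_j\overline{v_l}}{\sin\pi(y_j-y_l)}\Big|\le\frac1\Delta\sum_j|v_j|^2 . \tag{3.8}
$$

**The family.** Fix an integer $\ell\ge1$. Set $\nu=\lfloor r/(\ell+2)\rfloor$ and

$$
P(\omega)=\frac1\nu\sum_{t=0}^{\nu-1}e^{-\mathrm i\omega t},\qquad Q=P^{\ell+1},\qquad B=PQ .
$$

These filters have length at most $r$ and norm one. We identify each filter with its $T\times T$ lower-triangular Toeplitz matrix. Let $\Omega_\phi=\operatorname{diag}(e^{\mathrm i\phi t})_{t=0}^{T-1}$. Then $P_\phi:=\Omega_\phi P\Omega_\phi^*$ is the filter $P(\cdot-\phi)$, and we define $B_\phi$ likewise.

Let $1\le k\le\nu/256$, and choose frequencies

$$
\phi_j\in\Big[\frac{\pi(j-3/4)}k,\frac{\pi(j-1/4)}k\Big],\qquad j=1,\dots,k. \tag{3.9}
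$$

The points of $\mathcal F=\{\pm\phi_1,\dots,\pm\phi_k\}$ are separated by at least $\pi/(2k)$ modulo $2\pi$. For $a\in(0,M/2]$ and $\alpha\in(0,1]$, define the real filters

$$
G_\theta=a\sum_{\phi\in\mathcal F}c_\phi B_\phi,\qquad c_{\pm\phi_j}=e^{\pm\mathrm i\alpha\theta_j}.
$$

We have $|P(\omega)|\le\pi/(\nu|\omega|)$ for $|\omega|\le\pi$. Thus, if $\phi_*$ is a point of $\mathcal F$ nearest to $\omega$,

$$
\sum_{\phi\ne\phi_*}|P(\omega-\phi)|^2\le2\sum_{i\ge1}\frac{(2k/\nu)^2}{(i-1/2)^2}=\frac{4\pi^2k^2}{\nu^2}\le\frac1{100}. \tag{3.10}
$$

Since $|B|\le|P|^2$, this shows that $\|G_\theta\|_\infty\le2a\le M$. Evaluating at a frequency $\phi_j$ with $\theta_j\ne\theta_j'$ gives

$$
\|G_\theta-G_{\theta'}\|_\infty\ge0.99\cdot2a\sin\alpha\ge a\alpha\qquad(\theta\ne\theta'). \tag{3.11}
$$

By Parseval's identity, (3.10) also implies

$$
\sum_{\phi\in\mathcal F}P_\phi P_\phi^*\preceq2I,\qquad\sum_{\phi\in\mathcal F}B_\phi^*B_\phi\preceq2I. \tag{3.12}
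$$

**Whitening one peak.** For the rest of this subsection, take $\ell=\lceil L\rceil$ and $\kappa=8\ell/\nu$. Then $1\le\kappa r\le CL^2$. Define

$$
\rho=\frac{\tau a}\sigma,\qquad R=(I+\rho^2QQ^{\mathsf T})^{1/2},\qquad V=\sqrt{1+\rho^2}\,Q^{\mathsf T}R^{-1},\qquad\nabla=I-S.
$$

The next lemma shows that $V$ maps unit vectors to slowly varying sequences, even when $\rho$ is large.

**Lemma 3.6.** *We have $\|V\|\le1$, $\|\nabla^{\mathsf T}V\|\le\kappa$, and $\|V^{\mathsf T}e_t\|_2^2\le2\kappa$ for every $t$.*

*Proof.* The eigenvalues of $V^{\mathsf T}V$ are $(1+\rho^2)y/(1+\rho^2y)$, where $y\in[0,1]$ ranges over the eigenvalues of $QQ^{\mathsf T}$. This proves the first claim.

Write $X=\nabla^{\mathsf T}$ and $\lambda=2e/\nu$. Since $\|S\|\le1$, we have $v^{\mathsf T}Xv\ge0$, and hence $\|(X+\lambda I)v\|_2^2\ge\|Xv\|_2^2+\lambda^2\|v\|_2^2$. Thus $\|(X+\lambda I)^{-1}\|\le1/\lambda$, and $F=X(X+\lambda I)^{-1}$ is a contraction. Iterating $X=\lambda F+FX$ yields

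$$
X=\lambda\sum_{i=1}^\ell F^i+(X+\lambda I)^{-\ell}X^{\ell+1}.
$$

Because $\nabla P=(I-S^\nu)/\nu$, we have $\|X^{\ell+1}Q^{\mathsf T}\|\le(2/\nu)^{\ell+1}$. Also $\|R^{-1}\|\le1$ and $\sqrt{1+\rho^2}\le e^\ell$. Therefore

$$
\|XV\|\le\lambda\ell+\lambda^{-\ell}e^\ell(2/\nu)^{\ell+1}=\frac{2e\ell+2}\nu\le\kappa .
$$

Finally, let $v$ be the image under $V$ of a unit vector, and put $v_T=0$. Then

$$
v_t^2=\sum_{t'=t}^{T-1}(v_{t'}-v_{t'+1})(v_{t'}+v_{t'+1})\le2\|Xv\|_2\|v\|_2\le2\kappa,
$$

which proves the last claim. ∎

**Interaction between peaks.** Put $V_\phi=\Omega_\phi V$. Let $\Gamma$ be the block matrix indexed by $\mathcal F$ with zero diagonal blocks and $\Gamma_{\phi\phi'}=V_\phi^*V_{\phi'}$ for $\phi\ne\phi'$.

**Lemma 3.7.** *We have $\|\Gamma\|\le8k\kappa$. Moreover, $\sum_{\phi'}\|\Gamma_{\phi\phi'}\|_F^2\le Ck^2\kappa^3r$ for every $\phi$.*

*Proof.* For $\phi\ne\phi'$, write $z=e^{\mathrm i(\phi'-\phi)}$ and $\Omega=\Omega_{\phi'-\phi}$. The identities $\Omega-zS\Omega S^{\mathsf T}=e_0e_0^{\mathsf T}$ and $\Omega-S\Omega S^{\mathsf T}=\nabla\Omega+S\Omega\nabla^{\mathsf T}$ give

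$$
\Gamma_{\phi\phi'}=H_{\phi\phi'}\,V^{\mathsf T}\big(e_0e_0^{\mathsf T}-z\nabla\Omega-zS\Omega\nabla^{\mathsf T}\big)V,\qquad H_{\phi\phi'}:=\frac1{1-z}. \tag{3.13}
$$

Set $H_{\phi\phi}=0$. Up to diagonal unitary factors, $2H$ is the skew-symmetric matrix in (3.8), with separation $1/(4k)$. Hence $\|H\|\le2k$.

Each of the three terms in (3.13) has the form $\pm H_{\phi\phi'}X_\phi^*X'_{\phi'}$, with $(X_\phi,X'_\phi)$ equal to

$$
(e_0^{\mathsf T}V,\ e_0^{\mathsf T}V),\qquad
e^{\mathrm i\phi}(\Omega_\phi\nabla^{\mathsf T}V,\ \Omega_\phi V),\qquad
e^{\mathrm i\phi}(\Omega_\phi S^{\mathsf T}V,\ \Omega_\phi\nabla^{\mathsf T}V),
$$

respectively. The corresponding block matrix is $\operatorname{diag}(X_\phi)^*(H\otimes I)\operatorname{diag}(X'_\phi)$. By Lemma 3.6, $\|\Gamma\|\le2k(2\kappa+\kappa+\kappa)$.

Lemma 3.6 also gives $\|V\|_F^2\le4\kappa r$. Therefore

$$
\|\Gamma_{\phi\phi'}\|_F\le|H_{\phi\phi'}|\,(2\kappa+2\kappa\|V\|_F)\le6|H_{\phi\phi'}|\,\kappa\sqrt{\kappa r}.
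$$

The second claim follows because $\sum_{\phi'}|H_{\phi\phi'}|^2\le\|H\|^2$. ∎

We can now bound the information in one experiment. Define

$$
\gamma=\frac{a^2}{d(\sigma^2+\tau^2a^2)},\qquad q=\frac{\rho^2}{1+\rho^2}=\gamma\Lambda\le1 .
$$

**Lemma 3.8.** *If $k\kappa\le1/32$, then for all $\theta$ and $u$,*

$$
\frac1k\sum_{j=1}^k\mathrm{KL}_{\theta,j}(u)\le C\alpha^2\Big[\frac{\gamma d}k\sum_{\phi\in\mathcal F}\|V_\phi^*u\|_2^2+q^2k^2\kappa^3r\Big].
$$

*Proof.* The matrix $D=I+\rho^2\sum_\phi B_\phi B_\phi^*$ is real and does not depend on $\theta$. Put $Z_\phi=RP^{\mathsf T}\Omega_\phi^*D^{-1/2}$. The definitions give $D^{-1/2}B_\phi=(1+\rho^2)^{-1/2}Z_\phi^*V_\phi^*$. By (3.12),

$$
\sum_\phi Z_\phi^*Z_\phi=D^{-1/2}\sum_\phi\big(P_\phi P_\phi^*+\rho^2B_\phi B_\phi^*\big)D^{-1/2}\preceq2I. \tag{3.14}
$$

Under $G_\theta$, the transformed output $\sigma^{-1}D^{-1/2}Y$ has mean and covariance

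$$
\mu_\theta=\sqrt{\gamma d}\sum_\phi c_\phi Z_\phi^*V_\phi^*u,\qquad
\Sigma_\theta=I+q\sum_{\phi,\phi'}c_\phi\overline{c_{\phi'}}\,Z_\phi^*\Gamma_{\phi\phi'}Z_{\phi'} .
$$

By (3.14) and Lemma 3.7, $\|\Sigma_\theta-I\|\le2\|\Gamma\|\le1/2$, so (3.7) applies.

Reversing $\theta_j$ changes only $c_{\phi_j}$ and $c_{-\phi_j}$, each by at most $2\alpha$. Thus

$$
\|\mu_\theta-\mu_{\theta^j}\|_2^2\le C\alpha^2\gamma d\,\big(\|V_{\phi_j}^*u\|_2^2+\|V_{-\phi_j}^*u\|_2^2\big).
$$

The coefficients $c_\phi\overline{c_{\phi'}}$ change by at most $4\alpha$, and only in two rows and two columns. By (3.14) and Lemma 3.7, $\|\Sigma_\theta-\Sigma_{\theta^j}\|_F^2\le C\alpha^2q^2k^2\kappa^3r$. Averaging over $j$ finishes the proof. ∎

**Proof of Theorem 1.2.** For a spacing parameter $x\in[1,\sqrt r]$, take $k=\lfloor1/(32\kappa x)\rfloor$. Then $k\le\nu/256$ and $k\kappa\le1/32$. Since $L\le r^{1/8}$ and $r\ge r_0$, we also have $k\ge1/(64\kappa x)\ge r^{1/5}$. The covariance term in Lemma 3.8 satisfies

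$$
q^2k^2\kappa^3r\le CL^2\gamma\,\frac{q\Lambda}{x^2}. \tag{3.15}
$$

Every admissible input has $\|u\|_2^2\le T^{1-2/p}\le2r/d$. We bound the other term separately for the two kinds of design.

*Adaptive designs.* Choose any frequencies satisfying (3.9). The block Gram matrix $(V_\phi^*V_{\phi'})$ has norm at most $1+\|\Gamma\|\le2$, so $\sum_\phi\|V_\phi^*u\|_2^2\le4r/d$. Take $x=\max\{1,(q\Lambda)^{1/3}\}$, so that $q\Lambda/x^2\le x$. Since $r/k\le CL^2x$, Lemma 3.8 and (3.15) give $\mathcal I\le C\alpha^2L^2\gamma x$.

*Fixed designs.* Here we can place the peaks away from the input energy. By Parseval's identity and Lemma 3.6,

$$
\frac1{2\pi}\int_{-\pi}^\pi\|V_\phi^*u\|_2^2\,d\phi=\sum_tu_t^2\|V^{\mathsf T}e_t\|_2^2\le\frac{4\kappa r}d .
$$

Draw each $\phi_j$ uniformly from its interval in (3.9). These intervals and their reflections are disjoint and have length $\pi/(2k)$. Hence the expectation of $\sum_\phi\|V_\phi^*u\|_2^2$ is at most $16k\kappa r/d$. The law of the inputs does not depend on the plant, so some deterministic choice of frequencies satisfies this bound on average over the inputs. Taking $x=\sqrt r$, so that $q\Lambda/x^2\le1$, gives $\mathcal I\le C\alpha^2L^2\gamma$.

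*Reduction to testing.* In both cases $\mathcal I\le C\alpha^2L^2\gamma y$, where $y=1$ for fixed designs and $y=\max\{1,(q\Lambda)^{1/3}\}$ for adaptive designs. Set

$$
\alpha=\min\Big\{1,\frac c{L\sqrt{\gamma yn}}\Big\}.
$$

For small $c$ and large $r_0$, we get $m\mathcal I<\frac34\log k-\log2$. By (3.11), an estimate with error less than $a\alpha/2$ determines $\theta$. Lemma 3.5 therefore gives a $\theta$ for which, with probability greater than $1/4$,

$$
\|\widehat G-G_\theta\|_\infty\ge\frac{a\alpha}2\ge c\min\Big\{a,\ \frac1L\sqrt{\frac{(\sigma^2+\tau^2a^2)d}{yn}}\Big\}. \tag{3.16}
$$

*Choice of the peak height.* For fixed designs, $a=M/2$ gives the stated bound.

For adaptive designs, write $\psi_1$ and $\psi_2$ for the two terms of $\Psi_{\rm ad}(n)$ in (1.2). Since $q\le1$, we always have $y\le x_2$. The choice $a=M/2$ in (3.16) thus gives the bound $c\min\{M,\psi_2/L\}$.

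Next take $a=\min\{M/2,\psi_1\}$. Then

$$
q\Lambda\le\frac{\tau^2\psi_1^2\Lambda}{\sigma^2}=\frac{\Lambda^2}{x_1n}\le x_1^3,
$$

so $y\le x_1$, and (3.16) gives the bound $c\min\{M,\psi_1/L\}$. Taking the better of the two choices proves the theorem. ∎

### 3.6 Stationary process noise

We now prove Proposition 1.4. In the modified model the mean of the output is unchanged. Its covariance is $\sigma^2I$ plus $\tau^2$ times the symmetric Toeplitz matrix with symbol $|G|^2$. Since $\tau M\le\sigma$, the covariance of $Y/\sigma$ has spectrum in $[1,2]$.

Use the family $G_\theta$ with $\ell=\lceil\log r\rceil$, $k=\lfloor\nu/256\rfloor\ge cr/\log r$ and $\alpha=1$. By (3.10), at each frequency all peaks except the nearest contribute at most $a10^{-\ell}\le ar^{-2}$ to $G_\theta$. Hence

$$
\big\||G_\theta|^2-|G_{\theta'}|^2\big\|_\infty\le8a^2r^{-2}.
$$

With $\rho=\tau a/\sigma\le1$, the covariances of $Y/\sigma$ therefore differ by at most $C\rho^4r^{-3}$ in squared Frobenius norm. This is at most $Ca^2/(d\sigma^2)$, because $\rho^4\le\rho^2=\Lambda a^2/(d\sigma^2)$ and $\Lambda\le r$.

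By (3.12), the squared difference of the means of $Y/\sigma$ under $\theta$ and $\theta^j$, averaged over $j$, is at most $Ca^2\|u\|_2^2/(k\sigma^2)$. Thus (3.7) gives

$$
\mathcal I\le\frac{Ca^2\log r}{d\sigma^2}.
$$

For $a=c\min\{M,\sigma\sqrt{d/m}\}$, the claim follows from Lemma 3.5 and (3.11). ∎

## 4 Finite Truncation for Stable Systems

The adaptive guarantee extends to stable plants once the tail of the impulse response is small. Let $G^{(r)}$ denote the length-$r$ truncation of $G$.

**Corollary 4.1.** *Let $G$ be stable with $\|G\|_\infty\le M$, and suppose that*

$$
\|G-G^{(r)}\|_\infty\le\eta:=\frac{c\,\delta}{\sqrt{mr}}\min\Big\{M,\ \sigma,\ \frac{\sigma^2}{\tau^2M}\Big\}.
$$

*Then the adaptive procedure of Theorem 1.1 satisfies $\|\widehat G-G\|_\infty\le C\Psi_{\rm ad}(n)+\eta$ with probability at least $1-2\delta$.*

*Proof.* For any admissible input, the output means under $G$ and $G^{(r)}$ differ by at most $\eta\sqrt{2r}$. The covariances dominate $\sigma^2I$ and differ by at most $3\tau^2M\eta\le\sigma^2/2$ in operator norm. After whitening by one of them, (3.7) bounds the divergence per experiment by

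$$
Cr\Big(\frac{\eta^2}{\sigma^2}+\frac{\tau^4M^2\eta^2}{\sigma^4}\Big)\le\frac{\delta^2}m .
$$

By the chain rule and Pinsker's inequality, the two laws of the data are within $\delta$ in total variation. Now apply Theorem 1.1 to $G^{(r)}\in\mathscr H_r(2M)$. ∎

If $|g_t|\le K\varrho^t$ with $\varrho<1$, the hypothesis holds as soon as $r\ge(1-\varrho)^{-1}\log\big(K/(\eta(1-\varrho))\big)$. This differs from the truncation length in [1, Section 4] only inside the logarithm.

## 5 Conclusion

We have shown that process noise can lower the worst-case cost of $\mathcal H_\infty$ identification by a polynomial factor in the filter length. The gain requires both that experiments start at rest and that inputs be chosen adaptively. Three questions remain open.

**Nearly noiseless sensors.** When $\tau M\gg\sigma$, our upper and lower bounds differ by the factor $L$. We have not determined the exact dependence on $L$, and the lower bounds do not cover $\sigma=0$.

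**Unknown noise models.** The estimator uses the noise levels and the whiteness of both noise sources. It would be useful to know how much of the gain remains when their spectra are only known to be smooth.

**MIMO systems.** With several inputs, the analogue of (3.3) determines the plant only up to an orthogonal change of input coordinates. Anchors would then have to specify directions as well as frequencies, and the optimal dependence on the number of inputs is unknown to us.
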